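\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE A Short Stability Proof and a Corrected Region of Attraction
for the Unforced Active Perception Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Al-Abri and Zhang on distributed active perception
concerns an unforced system that couples the heading of a swarm with a
complete graph to an Oja flow. Under positive bounds on the field gradient and
on the eigenvalue gap of the swarm covariance, it asserts uniform asymptotic
stability and attraction of a whole rectangle of initial errors. In this
paper, we prove the stability assertion from one differential inequality, for
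every ratio of time scales and without singular perturbation theory. The same
inequality shows that each point of the rectangle is attracted when the ratio
is below an explicit threshold depending on that point. This dependence cannot
be removed: we show that the attraction assertion, as stated, is false for
every fixed ratio. In its place we prove that, unless the swarm starts heading
exactly up the gradient, the estimate in the unforced system converges to the
principal axis, up to sign, from every initial direction except one antipodal
pair.
\end{abstract}

\section{Introduction}
A swarm can descend a scalar field without estimating its gradient if the
agents share a heading and each sets its speed by its own measurement
\cite{wu}. Al-Abri and Zhang \cite{az} obtain the shared heading from a
Principal Component Analysis (PCA) of the positions, computed by the Oja flow
\cite{oja}, and use it for source seeking and level curve tracking. Their main
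theorem \cite[Sec.~V-A3]{az} is about the joint convergence of the heading and
the PCA estimate when the disturbance due to the nonlinearity of the field is
set to zero.\footnote{All references to \cite{az} are to the arXiv version of
February 2021. We have not compared it with the journal version.} The argument
given there, which is the only one we know, builds Lyapunov functions for a
reduced system and a boundary system, checks seven conditions, and applies the
composite Lyapunov theorem of \cite{kko}.

For a constant matrix, the global behavior of the Oja flow is described in
\cite{liu,tsuzuki}. For a class of time-varying matrices, a moving frame is
used in \cite{ohki} to show that a fast enough flow stays near the dominant
subspace if it starts there. For cascades, it is classical that local
asymptotic stability passes from the subsystems to the whole
\cite{vidyasagar}, and that an integrable driving signal can take the place of
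time-scale separation \cite{sjk,panteley}. Almost global stability of
autonomous cascades is obtained in \cite{welde} from chain recurrence and the
stable manifold theorem.

In this paper, we treat the system of \cite{az} as a cascade. The idea of
exploiting an integrable coupling comes from the works just cited, but none of
their theorems is needed. The key observation is that the square root $x$ of
the slow Lyapunov function of \cite{az} bounds the coupling term by
$-2\dot x$. Adding a multiple of $x$ to the perception error therefore absorbs
the coupling.

The first contribution is Theorem~\ref{thm:main}, whose proof is
self-contained. Under the bounds on the gradient and the eigenvalue gap
assumed in \cite{az}, it gives uniform asymptotic stability for every
time-scale ratio $\epsilon$. It also gives convergence from each initial state
allowed in \cite{az} once $\epsilon$ is small enough for that state. It does
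not give one $\epsilon$ for all these states, as \cite{az} asserts. The second
contribution is to prove that no such $\epsilon$ exists
(Corollary~\ref{cor:false}) and to describe the true region of attraction
(Theorem~\ref{thm:basin}). This second part is not used in the first.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:dyn}
expresses the dynamics in angles. Section~\ref{sec:conv} contains the
convergence results. Section~\ref{sec:ex} gives two examples, including a
counterexample in closed form, and Section~\ref{sec:concl} concludes. The
dynamics are derived in Section~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
We recall the model of \cite{az} for a complete graph. The agents have
positions $\bm r_1,\dots,\bm r_M\in\mathbb R^2$, center $\bm r_c$, and
covariance $\bm C=\sum_k(\bm r_k-\bm r_c)(\bm r_k-\bm r_c)^\intercal$. Let
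$\bm q,\bm n$ be unit eigenvectors of $\bm C$, continuous in time, with
eigenvalues $\lambda^q>\lambda^n\ge0$. In a smooth field $z$, the positions
and a unit vector $\hat{\bm q}$ that estimates $\bm q$ evolve by
\begin{align}
\dot{\bm r}_k&=k_1(z(\bm r_k)-z^d)\bm n+k_2\bm q,\label{eq:control}\\
\epsilon\dot{\hat{\bm q}}&=(\bm I-\hat{\bm q}\hat{\bm q}^\intercal)
\bm C\hat{\bm q},\label{eq:oja}
\end{align}
where $k_1>0$, $\epsilon>0$, $k_2$ and $z^d$ are constants. As in the analysis
of \cite{az}, the motion uses the exact frame, so it does not depend on
$\hat{\bm q}$.

Write $\nabla z_c=\nabla z(\bm r_c)$ and $\bm N=\nabla z_c/\|\nabla z_c\|$.
The heading error is $\theta=1+\langle\bm N,\bm n\rangle$, and the perception
error is $\psi=1-\langle\bm q,\hat{\bm q}\rangle$. Put
\begin{align}\label{eq:ab}
a=\frac{k_1\|\nabla z_c\|\lambda^q}{\lambda^q-\lambda^n},\qquad
b=\frac{\lambda^q-\lambda^n}{\epsilon},
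\end{align}
and $p(\psi)=\psi(1-\psi)(2-\psi)$. The \emph{unforced coupled system} of
\cite{az} is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot\theta&=-a\,\theta(2-\theta),\qquad \dot\psi=-b\,p(\psi)+\eta,\\
\eta&=\pm a\sqrt{\theta(2-\theta)}\sqrt{\psi(2-\psi)}.
\end{aligned}
\end{equation}
A solution is a locally absolutely continuous map from $[t_0,\infty)$ to
$[0,2]^2$ that satisfies \eqref{eq:sys} almost everywhere. The sign in $\eta$
may change with time. A subscript $0$ denotes the value at $t_0$.

\begin{assumption}\label{as:bounds}
The quantities $\|\nabla z_c\|$, $\lambda^q$ and $\lambda^n\ge0$ are
continuous functions of time, and there are positive constants with
$\mu_1\le\|\nabla z_c\|\le\mu_2$ and $\lambda^q-\lambda^n\ge\chi_1$.
\end{assumption}
In particular, $a\ge k_1\mu_1$ and $b\ge\chi_1/\epsilon$.

\subsection{Problem Statement}
Let $D=[0,2)\times[0,1)$. In addition to the bounds above, the theorem of
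\cite{az} assumes $\lambda^q-\lambda^n\le\chi_2$ and
\begin{align}\label{eq:epsd}
\epsilon<\epsilon_d=\frac{2(1-d)\mu_1\chi_1^3}{dk_1\mu_2^2\chi_2^2}
\end{align}
for a constant $d\in(0,1)$. It makes two assertions.
\begin{itemize}
\item[(S)] The origin of \eqref{eq:sys} is uniformly asymptotically stable.
\item[(R)] Every solution that starts in $D$ tends to the origin.
\end{itemize}
As $d$ varies, $\epsilon_d$ takes every positive value. A proof for all $d$
must therefore cover every $\epsilon$.

\begin{problem}
Prove (S) directly from \eqref{eq:sys} for every $\epsilon>0$.
\end{problem}
\begin{problem}
Determine to what extent (R) holds.
\end{problem}

\section{The Information Dynamics}\label{sec:dyn}
The proof of Theorem~\ref{thm:main} needs only \eqref{eq:sys}. To decide (R),
we also need to know which sign of $\eta$ the swarm selects. Define continuous
angles $\alpha,\beta$ by
\begin{align}\label{eq:angles}
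\bm N=\sin\alpha\,\bm q-\cos\alpha\,\bm n,\qquad
\hat{\bm q}=\cos\beta\,\bm q-\sin\beta\,\bm n .
\end{align}

\begin{lemma}\label{lem:dyn}
Along \eqref{eq:control}--\eqref{eq:oja}, and as long as
$\lambda^q>\lambda^n$, the eigenvalue $\lambda^q$ is constant. If moreover the
field is affine and nonconstant, then
\begin{align}\label{eq:signed}
\dot\alpha=-a\sin\alpha,\qquad
\dot\beta=-b\sin\beta\cos\beta+a\sin\alpha .
\end{align}
\end{lemma}
The proof is in Section~\ref{sec:proofs}.

Affine fields are the case in which \cite{az} notes that the disturbance
vanishes. For any coefficients $a,b$, a solution of \eqref{eq:signed} gives a
solution of \eqref{eq:sys} through
\begin{align*}
\theta=1-\cos\alpha,\quad \psi=1-\cos\beta,\quad \eta=a\sin\alpha\sin\beta .
\end{align*}
Thus \eqref{eq:signed} is the unforced system with its sign resolved.

\section{Convergence Analysis}\label{sec:conv}
In this section, we prove (A) stability, together with convergence from each
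point of $D$ for small enough $\epsilon$, and (B) a description of the region
of attraction for fixed $\epsilon$.

\subsection{Stability of the Coupled System}
\begin{thm}\label{thm:main}
Let Assumption~\ref{as:bounds} hold. For every $\epsilon>0$, the origin of
\eqref{eq:sys} is uniformly asymptotically stable. Furthermore, every solution
with $(\theta_0,\psi_0)\in D$ remains in $D$ and tends exponentially to the
origin if either
\begin{itemize}
\item[(a)] $\psi_0+2\sqrt{\theta_0/(2-\theta_0)}<1$, or
\item[(b)] $3\kappa\le1-\psi_0$, where
$\kappa=\epsilon k_1\mu_2\bar\lambda/\chi_1^2$ and $\bar\lambda$ is an upper
bound for $\lambda^q$.
\end{itemize}
\end{thm}

\begin{proof}
Since $\theta$ is nonincreasing, we may define $x=\sqrt{\theta/(2-\theta)}$.
By \eqref{eq:sys}, $\frac{d}{dt}x^2=-2ax^2$, so
$x=x_0\exp(-\int_{t_0}^ta)$. Both square roots in $\eta$ are at most $1$, and
the first equals $(2-\theta)x\le2x$. Hence
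\begin{align}\label{eq:key}
\dot x=-ax,\qquad \dot\psi\le-b\,p(\psi)+a\min\{2x,1\}.
\end{align}

We first find a constant $\bar\psi<1$ with $\psi\le\bar\psi$ for all time. In
case (a), take $\bar\psi=\psi_0+2x_0$. By \eqref{eq:key}, $\psi+2x$ is
nonincreasing as long as $\psi\le1$, so $\psi$ never exceeds $\bar\psi$. In
case (b), take $\bar\psi=1-2\kappa>\psi_0$. Here $a\le\kappa b$ by
\eqref{eq:ab}, and $p(\bar\psi)=2\kappa(1-4\kappa^2)>\kappa$ because
$\kappa\le1/3$. So $\dot\psi\le b(\kappa-p(\psi))<0$ whenever $\psi$ is near
$\bar\psi$, and $\psi$ cannot reach $\bar\psi$.

Now let $V=\psi+3x$. Since $p(\psi)\ge(1-\bar\psi)\psi$ on $[0,\bar\psi]$,
\eqref{eq:key} gives
\begin{align*}
\dot V&\le-b\,p(\psi)-ax\le-cV,\\
c&=\min\{\chi_1(1-\bar\psi)/\epsilon,\;k_1\mu_1/3\}>0 .
\end{align*}
As $\theta=2x^2/(1+x^2)\le x$, it follows that
\begin{align}\label{eq:decay}
\theta(t)+\psi(t)\le(\psi_0+3x_0)\,e^{-c(t-t_0)} .
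\end{align}
On the neighborhood $\psi_0+2x_0\le1/2$ of the origin, case (a) applies with
$\bar\psi\le1/2$. There \eqref{eq:decay} holds with one $c$ for all $t_0$ and
all initial states, and $\psi_0+3x_0\to0$ as $(\theta_0,\psi_0)\to(0,0)$. This
is uniform asymptotic stability.
\end{proof}

For the swarm \eqref{eq:control}, Lemma~\ref{lem:dyn} allows
$\bar\lambda=\lambda^q(t_0)$, so this bound is not an extra hypothesis. By
(b), every point of $D$ is attracted as soon as
\begin{align}\label{eq:threshold}
\epsilon\le\frac{\chi_1^2(1-\psi_0)}{3k_1\mu_2\bar\lambda}.
\end{align}
In other words, (R) becomes true if $d$ in \eqref{eq:epsd} is chosen after the
initial state, close enough to $1$.

\begin{remark}
The proof uses only the bounds on $a$ and $b$. It therefore applies agent by
agent to the equations for incomplete graphs in \cite[Sec.~V-B]{az}, provided
that each agent satisfies these bounds and that the nonlinearity and mismatch
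terms $\delta_i,\vartheta_i,\mathcal E_i$ defined there are set to zero.
\end{remark}

\subsection{The Region of Attraction}
System \eqref{eq:signed} is invariant under
$(\alpha,\beta)\mapsto(-\alpha,-\beta)$, so for $\theta_0<2$ we may take
$\alpha_0\in[0,\pi)$. If $\alpha_0=0$, the forcing vanishes, and the
conclusion below holds with $\beta^*=\pi/2$. Otherwise the half circle
attracted to $\bm q$ is rotated.

\begin{thm}\label{thm:basin}
Fix $\epsilon>0$, $\alpha_0\in(0,\pi)$, and coefficients $a(t),b(t)$ given by
\eqref{eq:ab} under Assumption~\ref{as:bounds}. Then $\alpha\to0$ in
\eqref{eq:signed}, and there is $\beta^*<\pi/2$ such that, for every integer
$j$,
\begin{align*}
\lim_{t\to\infty}\beta(t)=
\begin{cases}
j\pi,&\beta^*-\pi<\beta_0-j\pi<\beta^*,\\
j\pi+\pi/2,&\beta_0-j\pi=\beta^* .
\end{cases}
\end{align*}
Hence $\langle\bm q,\hat{\bm q}\rangle\to\pm1$ for all initial estimates
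except one antipodal pair.
\end{thm}

\begin{proof}
Since $\tan(\alpha/2)=x$, the angle $\alpha$ stays in $(0,\pi)$ and decreases
to $0$. So $f=a\sin\alpha=-\dot\alpha$ is positive and integrable. The scalar
equation for $\beta$ is Lipschitz in $\beta$, uniformly on bounded time
intervals. Its solutions are thus global, ordered, and continuous in
$\beta_0$.

\emph{Step 1: $\beta$ converges.} The function $w=\sin^2\beta$ satisfies
\begin{align*}
\dot w=-2bw(1-w)+f\sin2\beta .
\end{align*}
As $w$ is bounded and $f$ is integrable, the nonnegative function $bw(1-w)$ is
integrable. Hence $w$ converges, and its limit is $0$ or $1$ because
$b\ge\chi_1/\epsilon$. By continuity, $\beta$ converges to a multiple
$L(\beta_0)$ of $\pi/2$. The map $L$ is nondecreasing, and
\begin{align}\label{eq:period}
L(\beta_0+\pi)=L(\beta_0)+\pi .
\end{align}

\emph{Step 2: $L$ takes the value $\pi/2$.} This is a standard shooting
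argument. If $L(\beta_0)=j\pi$, then at some time $T$ we have
$|\beta-j\pi|<\pi/2$ and the state satisfies condition (a). Both facts persist
for nearby initial values. By Theorem~\ref{thm:main}, started at $T$, those
solutions keep $\cos\beta>0$ and tend to $j\pi$. So if all values of $L$ were
multiples of $\pi$, then $L$ would be locally constant on $\mathbb R$, hence
constant, contrary to \eqref{eq:period}. Using \eqref{eq:period} again,
$L(\beta^*)=\pi/2$ for some $\beta^*$.

\emph{Step 3: $\beta^*$ is unique.} The function $-\sin\beta\cos\beta$
increases on $[\pi/4,3\pi/4]$. If two solutions $\beta_1<\beta_2$ both tended
to $\pi/2$, their positive difference would eventually be nondecreasing, which
is impossible. Monotonicity and \eqref{eq:period} now force $L=0$ on
$(\beta^*-\pi,\beta^*)$, and the stated limits follow.

\emph{Step 4: $\beta^*<\pi/2$.} We have $\dot\beta\ge f>0$ whenever
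$\beta\in[\pi/2,\pi]$. So a solution with $\beta\ge\pi/2$ at some time cannot
tend to $\pi/2$. The solution from $\beta^*$ thus stays below $\pi/2$ for all
$t\ge t_0$.
\end{proof}

\begin{corollary}\label{cor:false}
Let Assumption~\ref{as:bounds} hold. For every $\epsilon>0$ and
$\theta_0\in(0,2/5)$, there is a nonempty open interval of values
$\psi_0\in(0,1)$ from which \eqref{eq:sys} has a solution tending to $(0,2)$.
In particular, (R) is false for every $\epsilon>0$.
\end{corollary}

\begin{proof}
Take $\alpha_0=\arccos(1-\theta_0)$. Condition (a) holds for $\beta_0=0$, so
$L(0)=0$ and $0<\beta^*<\pi/2$. Each $\beta_0\in(\beta^*,\pi/2)$ has
$\psi_0\in(0,1)$ and $\beta\to\pi$, that is, $\psi\to2$.
\end{proof}

\begin{remark}
The gap in \cite{az} is in condition (vii) of its proof. With
$V_2=\psi/(1-\psi)$, that condition requires a bound on
$\eta\,\partial V_2/\partial\psi=\eta/(1-\psi)^2$, but the factor
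$(1-\psi)^{-2}$ is omitted. Once it is restored, the required constant grows
like $(1-\psi)^{-3/2}$ and is unbounded on $D$. The heading error is
unaffected: $\theta\to0$ whenever $\theta_0<2$, by \eqref{eq:key}.
\end{remark}

\section{Examples}\label{sec:ex}
Consider two agents in an affine field. Then $\lambda^n=0$, and by
Lemma~\ref{lem:dyn} the angles obey \eqref{eq:signed} with constants
$a=k_1\|\nabla z\|$ and $b=\lambda^q/\epsilon$. We take $t_0=0$,
$\alpha_0=\pi/2$, $\mu_1=\mu_2=\|\nabla z\|$ and
$\chi_1=\chi_2=\bar\lambda=\lambda^q$. Thus $x=e^{-at}$ and $\kappa=a/b$.

\subsection{A Counterexample in Closed Form}
Let $k_1=2$, $\|\nabla z\|=\lambda^q=1$ and $\epsilon=d=1/2$. Then
$\epsilon<\epsilon_d=1$ and $a=b=2$. Substitution shows that
$\beta=(\pi-\alpha)/2$ solves \eqref{eq:signed}. The corresponding solution of
\eqref{eq:sys}, with the plus sign, is
\begin{align*}
\theta(t)=\frac{2}{1+e^{4t}},\qquad \psi(t)=1-\frac{1}{\sqrt{1+e^{4t}}}.
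\end{align*}
It lies in $D$ for all $t\ge0$ and tends to $(0,1)$. So (R) fails even if it
is restricted to solutions that never leave $D$.

\subsection{Sharpness of the Threshold}
Now take any parameters with $\kappa\le1/3$. Along the solution from
$\beta^*$, the angle $\gamma=\pi/2-\beta$ is positive and tends to $0$. Since
$\sin\alpha=2x/(1+x^2)\ge e^{-at}$,
\begin{align*}
\dot\gamma=b\sin\gamma\cos\gamma-a\sin\alpha\le b\gamma-ae^{-at}.
\end{align*}
Multiplying by $e^{-bt}$ and integrating over $[0,\infty)$ gives
$\gamma(0)\ge a/(a+b)\ge3\kappa/4$. On the other hand, condition (b) gives
$\beta^*>\arccos3\kappa\ge0$. Using $\cos\beta^*=\sin\gamma(0)\ge
2\gamma(0)/\pi$, we obtain
\begin{align*}
\kappa/3<\cos\beta^*<3\kappa .
\end{align*}
The solution from $\beta^*$ has $1-\psi_0=\cos\beta^*$ and is not attracted to
the origin. Hence Theorem~\ref{thm:main} would be false if the threshold
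\eqref{eq:threshold} were multiplied by $9$.

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{as:bounds}, the function
$\psi+3\sqrt{\theta/(2-\theta)}$ proves uniform asymptotic stability of the
unforced coupled system for every ratio of time scales. The rectangle claimed
in \cite{az} is never attracted in full. When $\lambda^q$ is bounded, as it is
for a complete graph, the exceptions lie in a strip of width $O(\epsilon)$
along the edge $\psi=1$, and this order is sharp. We have not treated the
forced system, or the closed loop in which the agents steer by the estimate
$\hat{\bm q}$.

\section{Proof of the Information Dynamics}\label{sec:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
Let $\bm\rho_k=\bm r_k-\bm r_c$. Since $\sum_k\bm\rho_k=\bm0$, we have
$\dot{\bm C}=\sum_k(\dot{\bm r}_k\bm\rho_k^\intercal
+\bm\rho_k\dot{\bm r}_k^\intercal)$. The eigenvalues are simple, so the frame
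is differentiable, with $\dot{\bm q}=\omega\bm n$ and
$\dot{\bm n}=-\omega\bm q$ for a scalar $\omega$. Differentiate
$\bm C\bm q=\lambda^q\bm q$ and take inner products with $\bm q$ and $\bm n$.
Using \eqref{eq:control} and $\sum_k\bm\rho_k=\bm0$, we find
\begin{align*}
\dot\lambda^q&=\langle\bm q,\dot{\bm C}\bm q\rangle
=2k_2\sum_k\langle\bm\rho_k,\bm q\rangle=0,\\
(\lambda^q-\lambda^n)\omega&=\langle\bm n,\dot{\bm C}\bm q\rangle
=k_1\sum_kz(\bm r_k)\langle\bm\rho_k,\bm q\rangle .
\end{align*}
The first line proves that $\lambda^q$ is constant.

In an affine field,
$z(\bm r_k)=z(\bm r_c)+\langle\nabla z_c,\bm\rho_k\rangle$. The last sum then
equals $\langle\nabla z_c,\bm C\bm q\rangle=\lambda^q\|\nabla z_c\|\sin\alpha$,
so $\omega=a\sin\alpha$. As $\bm N$ is constant, differentiating
\eqref{eq:angles} gives
\begin{align*}
\bm0=(\dot\alpha+\omega)(\cos\alpha\,\bm q+\sin\alpha\,\bm n),\qquad
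\dot{\hat{\bm q}}=(\omega-\dot\beta)\bm e,
\end{align*}
where $\bm e=\sin\beta\,\bm q+\cos\beta\,\bm n$ is a unit vector orthogonal to
$\hat{\bm q}$. Hence $\dot\alpha=-\omega$. Finally, by \eqref{eq:oja},
\begin{align*}
\omega-\dot\beta=\langle\bm e,\bm C\hat{\bm q}\rangle/\epsilon
=b\sin\beta\cos\beta ,
\end{align*}
which completes \eqref{eq:signed}.
\end{proof}

\end{document}
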